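# A delay limit for same-sign PI plus reset integrator control of a class of real-pole plants, under every resetting law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds what any stability criterion can certify for a time-delay loop with a PI plus reset integrator (PI+RI) controller. The plant has real poles $a_1\ge a_2\ge\dots$ and no zeros, and the proportional and integral gains have the same sign. Suppose that there are at least three poles, $a_2>0$, $a_1+a_3\ge0$, and the delay is at least $\ln(a_1/a_2)/(a_1-a_2)$. Then one explicit initial condition produces exponential growth for all such gains, all reset ratios and all resetting laws. Under a full reset the third pole is not needed, and for second-order plants the growth exponent obtained is optimal. Under a partial reset it is needed: for every second-order plant of the class and every known positive delay, positive gains and a periodic reset pattern give any prescribed decay rate.

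## 1. Introduction

A reset controller is a linear controller whose state is partly erased at selected instants. The idea goes back to Clegg [2], and it can overcome limitations of linear feedback [3]. For processes with delay, a common choice is a PI controller in parallel with a Clegg integrator [4]. Davó, Gouaisbaut, Baños, Tarbouriech and Seuret [1] allow the second integrator to obey an arbitrary resetting law, and call the result a PI+RI. They give linear matrix inequality (LMI) conditions for exponential stability. In one of their examples resets stabilize an unstable base system, and the certified delay increases with the reset ratio.

It is natural to ask how far better criteria, tunings and resetting laws can push this delay. Sufficient conditions, such as those of [1] or the scaled relative graph tests of [5], cannot supply an upper limit. Limits on the delay margin are known for linear time-invariant controllers [6] and for PID controllers [7]. They do not extend to time-varying feedback, which can cope with arbitrarily long delays [8, 9]. We are not aware of an earlier delay limit for the PI+RI that holds for gains of every size and for all resetting laws.

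This work proves such a limit for plants with real poles and no zeros, when the two gains have the same sign, as in any PI tuning with a positive integral time. The plant $1/(s-a)^n$, with a delay $h$ such that $ah\ge1$, illustrates the results.

- For $n\ge3$, no such PI+RI reduces the open-loop growth exponent $a$ at all.
- For $n=2$ and a full reset, the optimal exponent is exactly $a-0.2784\ldots/h$, which is still positive.
- For $n=2$ and a suitable partial reset, every decay rate is attainable.

Thus the integrator that is never reset can make the difference between unavoidable instability and arbitrarily fast decay.

The lower bound follows a solution from one zero of the output to the next. This is a classical approach to slowly oscillating solutions; see [10] for monotone cyclic feedback systems and [11] for second-order equations. The PI+RI is not a cyclic system, because it has three parallel paths, and its integrators keep the old sign after the output has changed sign. The main new step is a reflection argument: what the integrators do after a zero is outweighed by what they did just before it. The constructions use act-and-wait control [12] and the idea of annihilating a basis one vector at a time, which we take from Artstein and Weiss [13].

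Section 2 states the problem, Section 3 proves the lower bound, and Section 4 gives the examples showing its sharpness. Section 5 lists what remains open.

*Notation*: $D=d/dt$, $r^+=\max(r,0)$ and $r^-=\max(-r,0)$. Quotients with a denominator $a_i-a_j$ are understood as limits when $a_i=a_j$.

## 2. Problem statement

Consider the plant

$$P(s)=\frac1{(s-a_1)\cdots(s-a_n)},\qquad a_1\ge\dots\ge a_n\ \text{real},\quad n\ge2,\tag{1}$$

with input $u$, output $y$ and state $\mathbf x_p=(y,\dot y,\dots,y^{(n-1)})$. Any other nonzero constant numerator can be absorbed into the gains. With a delay $h>0$ and a reset ratio $p_r\in[0,1]$, the PI+RI of [1] is

$$\begin{aligned}
\dot x_i(t)&=\dot x_{ri}(t)=-k_i\,y(t-h),\qquad x_{ri}(t_k+0)=0\quad(k\ge1),\\
u(t)&=-k_p\,y(t-h)+(1-p_r)x_i(t)+p_rx_{ri}(t).
\end{aligned}\tag{2}$$

The reset is *full* if $p_r=1$ and *partial* if $0<p_r<1$. Throughout, we assume

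$$k_pk_i\ge0.\tag{3}$$

A *reset sequence* is any sequence $0=t_0<t_1<\cdots$ that is finite or tends to infinity. Every non-Zeno execution of a time- or state-dependent law generates one, so a bound for all reset sequences holds for all such laws.

The state $\mathbf x=(\mathbf x_p,x_i,x_{ri})$ has a continuous initial function $\phi$ on $[-h,0]$. For a given sequence, the loop is *exponentially stable with decay rate $\alpha$* if there is a constant $C$ such that $\|\mathbf x(t)\|\le Ce^{-\alpha t}\max\|\phi\|$ for all $\phi$ and $t\ge0$.

### 2.1. The test solution

The *test solution* has the constant initial function $\mathbf x_p=(0,\dots,0,1)$, $x_i=x_{ri}=0$. Put $k_0=(1-p_r)k_i$, $k_1=p_rk_i$, and

$$z_0(t)=\int_{-h}^ty,\qquad z_1(t)=\int_{t_k-h}^ty\quad\text{for }t+h\in(t_k,t_{k+1}].$$

Then $u=0$ on $[0,h]$, and

$$u(t+h)=-c(t),\qquad c=k_py+k_0z_0+k_1z_1.\tag{4}$$

### 2.2. Two inequalities valid for every resetting law

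If $y\ge0$ on $[s,t]$, then for $j=0,1$,

$$z_j(t)\le z_j^+(s)+\int_s^ty,\qquad z_j^-(t)\le\Big(z_j^-(s)-\int_s^ty\Big)^+.\tag{5}$$

Indeed, $z_j(t)=z_j(s)+\int_s^ty$ if no reset intervenes, and $0\le z_j(t)\le\int_s^ty$ otherwise. If $y\le0$ on $[s,t]$, then (5) applies to $(-y,-z_j)$.

## 3. Exponential growth analysis

### 3.1. Preliminaries

Define

$$g(t)=\frac{e^{a_1t}-e^{a_2t}}{a_1-a_2},\qquad \gamma(t)=-g(-t)=e^{-(a_1+a_2)t}g(t),$$

$$\lambda(h)=\inf_{\ell>0}\ \frac1{h+\ell}\ln\frac{g(h)}{\gamma(\ell)}.\tag{6}$$

When $a_2>0$, let

$$h_0=\frac{\ln a_1-\ln a_2}{a_1-a_2},$$

which equals $1/a$ for a double pole $a$. Let $\omega=0.2784\ldots$ be the solution of $\omega e^{1+\omega}=1$.

**Proposition 1.** *We have $a_2-\omega/h\le\lambda(h)\le a_2$, with equality on the left if $a_1=a_2$. If $a_2>0$ and $h\ge h_0$, then $\lambda(h)>0$ and*

$$\int_0^\infty\gamma\le\int_0^hg.\tag{7}$$

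**Proof.** The quotient in (6) tends to $+\infty$ as $\ell\to0$ and to $a_2$ as $\ell\to\infty$. Moreover $g(h)\ge he^{a_2h}$ and $\gamma(\ell)\le\ell e^{-a_2\ell}$, with equality if $a_1=a_2$. Since $\max_{r>0}(\ln r)/(1+r)=\omega$, the first assertion follows.

If $a_2>0$, then $\gamma$ increases up to $h_0$ and decreases afterwards. Direct integration gives

$$a_1a_2\int_0^\infty\gamma=1,\qquad a_1a_2\int_0^hg=1-e^{(a_1+a_2)h}\dot\gamma(h),$$

which proves (7). Finally $g(h)\ge g(h_0)>\gamma(h_0)=\max\gamma$. The quotient in (6) is therefore positive and has positive limits at both ends, so $\lambda(h)>0$. ∎

**Definition 1.** A continuous function $f$ is *falling* on an interval with left endpoint $\tau$ if $f(\tau)\ge0$ and $e^{-a_1t}f^-(t)$ is nondecreasing there.

In words, once $e^{-a_1t}f(t)$ is negative it never rises again. This property passes through every first-order factor of the plant.

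**Proposition 2.** *Let $f$ be falling, and let $(D-b)F=f$ with $b\le a_1$ and $F(\tau)\ge0$. Then $F$ is falling on the same interval, and $F(t)<0$ implies $f(t)<0$.*

**Proof.** Write $\hat f=e^{-a_1t}f$, $\hat F=e^{-a_1t}F$ and $d=a_1-b\ge0$. Then

$$D\hat F=\hat f-d\hat F,\qquad \hat F(t)\ge\int_\tau^te^{-d(t-s)}\hat f(s)\,ds.$$

If $F(t)<0$, then $f$ is negative at some earlier time. Hence $\hat f(t)<0$, and $\hat f(s)\ge\hat f(t)$ for $s\le t$. It follows that

$$d\hat F(t)\ge\big(1-e^{-d(t-\tau)}\big)\hat f(t)>\hat f(t),$$

that is, $D\hat F(t)<0$. ∎

### 3.2. Main result

**Proposition 3.** *Consider (1)–(3), and assume one of the following:*

- *(i) $n\ge3$, $a_2>0$, $a_1+a_3\ge0$ and $h\ge h_0$, with any $p_r\in[0,1]$;*
- *(ii) $p_r=1$, $a_2>0$ and $h\ge h_0$;*
- *(iii) $p_r=1$ and $k_p=0$, with any $h>0$.*

*Then, for every reset sequence, the test solution satisfies*

$$\limsup_{t\to\infty}e^{-\lambda(h)t}|y(t)|>0.\tag{8}$$

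*If in case (i) all poles equal $a$, then also $\limsup_{t\to\infty} e^{-at}\|\mathbf x_p(t)\|>0$.*

In cases (i) and (ii) the exponent is positive, and by linearity the initial function can be taken arbitrarily small. No valid criterion can then certify stability, whatever the functional, the bounds on the reset intervals or the resetting set.

**Proof.** If $k_p,k_i\le0$, the method of steps gives $u\ge0$ for all time. Then $y$ dominates the impulse response of (1), which is at least a positive multiple of $e^{a_1t}$ for $t\ge1$. So we may assume $k_p,k_i\ge0$. The argument has four steps:

1. definition of a regular zero of $y$;
2. shape of the half-wave that follows a regular zero;
3. regularity of the next zero;
4. growth estimate.

**1) Regular zeros.** Let $f_0=y$ and $f_1=(D-a_2)y$. Obtain $f_2,\dots,f_m$ by applying, one at a time, the factors $D-a_j$ with $j\ge4$ in case (i), and those with $j\ge3$ in the other cases. The last signal $w=f_m$ satisfies

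$$(D-a_1)(D-a_3)w=u\ \text{ in case (i)},\qquad (D-a_1)w=u\ \text{ otherwise}.$$

Split the control (4) as $c=\rho-\beta$, where

$$\rho=k_py+k_0z_0^++k_1z_1^+,\qquad \beta=k_0z_0^-+k_1z_1^-.$$

On a positive half-wave of $y$, the term $\beta$ is the part of the control that still has the old sign. In case (i), define $\tilde g,\tilde\gamma$ like $g,\gamma$, with $a_3$ in place of $a_2$. The assumptions of that case give

$$\gamma\le g,\qquad\tilde\gamma\le\tilde g\qquad\text{on }[0,\infty).\tag{9}$$

Call a zero $\tau$ of $y$ *regular* if the following hold, possibly after changing the sign of the whole solution.

- **(A)** $y>0$ on $(\tau,\tau+h]$, and $f_1,\dots,f_m\ge0$ on $[\tau,\tau+h]$.
- **(B)** In cases (i) and (ii), $-\int_\tau^{\tau+h}y\le z_j(\tau)\le0$ for $j=0,1$.
- **(C)** In case (i), $\mu(\tau):=w(\tau+h)-\int_0^h\tilde\gamma(s)\beta(\tau+s)\,ds>0$.

The zero $\tau=0$ is regular. Indeed, the $f_j$ are positive impulse responses on $(0,h]$, $z_j(0)=0$, and $\beta=0$ on $[0,h]$.

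**2) Shape of a half-wave.** Let $\tau$ be regular and put $\sigma=\tau+h$. Let $\tau'\in(\sigma,\infty]$ be the next zero of $y$. We claim that $w$ is falling on $[\tau,\tau'+h]$. By (A), only times after $\sigma$ need attention. In cases (i) and (ii), conditions (B) and (5) give

$$z_0,z_1\ge0\quad\text{on }[\sigma,\tau'].\tag{10}$$

*Cases (ii) and (iii).* By (5), the part of $[\tau,\tau']$ where $z_1<0$ is an initial interval without resets. After it, $c\ge0$. On it, $c\le0$ in case (iii). In case (ii) the interval lies in $[\tau,\sigma]$, where $\dot y=a_2y+f_1\ge0$, so $c$ is nondecreasing on it.

In both cases $c$ is first nonpositive and then nonnegative, and either phase may be empty. By (4), $e^{-a_1t}w$ is first nondecreasing and then nonincreasing on $[\sigma,\tau'+h]$. This proves the claim.

*Case (i).* Here $c$ may change sign several times, and we subtract the effect of $\beta$. Let

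$$\psi(t)=\int_t^{\sigma+h}\tilde\gamma(s-t)\beta(s-h)\,ds\quad(\sigma\le t\le\sigma+h),$$

and let $\psi=0$ afterwards. Then $\psi\ge0$, and for $t\le\sigma+h$,

$$(D-a_1)\psi=-\int_t^{\sigma+h}e^{a_3(t-s)}\beta(s-h)\,ds\le0.$$

In view of (10), $(D-a_1)(D-a_3)\psi=\beta(t-h)$ on all of $[\sigma,\tau'+h]$. On this interval $W=w-\psi$ therefore satisfies

$$(D-a_3)(D-a_1)W=-\rho(t-h)\le0,\qquad W(\sigma)=\mu(\tau)>0.\tag{11}$$

If $w(t)<0$, then $W(t)<0$, so $(D-a_1)W$ is negative at some earlier time. By (11) it stays negative. Thus

$$w(t)<0\ \Longrightarrow\ W(t)<0\ \text{ and }\ (D-a_1)W(t)<0.\tag{12}$$

Adding $(D-a_1)\psi\le0$ shows that $(D-a_1)w<0$ wherever $w<0$. This proves the claim.

In all cases, Proposition 2 now shows that $f_1,\dots,f_m$ are falling on $[\tau,\tau'+h]$.

**3) The next zero is regular.** Suppose $\tau'<\infty$. Since $e^{-a_2t}y$ goes from a positive value to zero, $f_1$ is negative somewhere in $(\sigma,\tau')$. Hence $f_1(\tau')=-V<0$, and by Proposition 2 all of $f_1,\dots,f_m$ are negative on $[\tau',\tau'+h]$.

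Because $f_1$ is falling, $f_1(t)\ge-Ve^{a_1(t-\tau')}$ before $\tau'$, and the reverse inequality holds after $\tau'$. Integrating $(D-a_2)y=f_1$ from $\tau'$ in both directions gives

$$y(\tau'-s)\le V\gamma(s)\quad(0\le s\le\tau'-\tau),\qquad -y(\tau'+s)\ge Vg(s)\quad(0\le s\le h).\tag{13}$$

This proves (A) at $\tau'$, with the opposite sign. By (10), (5), (B), (7) and (13),

$$0\le z_j(\tau')\le\int_\tau^{\tau'}y\le V\int_0^\infty\gamma\le V\int_0^hg\le-\int_{\tau'}^{\tau'+h}y,$$

which is (B) at $\tau'$.

For (C), reflect about $\tau'$. For $0\le s\le h$, inequalities (5), (9) and (13) give

$$z_j^+(\tau'+s)\le\Big(z_j(\tau')-V\!\int_0^sg\Big)^+\le\Big(z_j(\tau')-V\!\int_0^s\gamma\Big)^+\le z_j^+(\tau'-s).$$

After the change of sign, the role of $\beta$ is played by $\beta_*=k_0z_0^++k_1z_1^+$. We have just shown that

$$\beta_*(\tau'+s)\le\rho(\tau'-s),\qquad0\le s\le h.\tag{14}$$

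Since $\psi(\tau'+h)=0$, solving (11) from $\tau'$ yields

$$w(\tau'+h)=e^{a_1h}W(\tau')+\tilde g(h)\,(D-a_1)W(\tau')-\int_0^h\tilde g(s)\rho(\tau'-s)\,ds.$$

Combining this with (9), (12) and (14),

$$\mu(\tau')=-w(\tau'+h)-\int_0^h\tilde\gamma(s)\beta_*(\tau'+s)\,ds\ \ge\ -e^{a_1h}W(\tau')>0.\tag{15}$$

So $\tau'$ is regular.

**4) Growth.** Suppose first that some regular zero is the last zero of $y$. Then $f_1\ge0$ from that time on, since otherwise $D(e^{-a_2t}y)=e^{-a_2t}f_1$ would eventually stay below a negative constant. Thus $e^{-a_2t}y$ is positive and nondecreasing, and both conclusions hold.

Otherwise there are infinitely many regular zeros, more than $h$ apart. With $\ell=\tau'-\sigma$, (13) gives

$$|y(\tau'+h)|\ge\frac{g(h)}{\gamma(\ell)}\,|y(\tau+h)|\ge e^{\lambda(h)(\tau'-\tau)}|y(\tau+h)|.$$

Iterating proves (8).

Finally, let all poles equal $a$ in case (i). Then $D^j(e^{-at}y)=e^{-at}f_j$, and $\hat W=e^{-at}W$ is concave by (11). Taylor's formula, (A) and $w\ge W$ give

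$$0=e^{-a\tau'}y(\tau')\ge\int_\sigma^{\tau'}\frac{(\tau'-t)^{n-3}}{(n-3)!}\,\hat W(t)\,dt.$$

Bounding $\hat W$ below by its chord, we obtain $-\hat W(\tau')\ge(n-2)\hat W(\sigma)$. By (15), $e^{-a\tau}\mu(\tau)$ is therefore nondecreasing along the zeros. Since $|w(\tau+h)|\ge\mu(\tau)$ and $w$ is a linear function of $\mathbf x_p$, the last assertion follows. ∎

## 4. Examples

In Sections 4.1 and 4.2 the plant has order two, with arbitrary real poles, and $L=(D-a_1)(D-a_2)$.

### 4.1. A full reset approaching the bound

**Proposition 4.** *Let $n=2$, $k_p=0$, $p_r=1$ and $\lambda>\lambda(h)$. There is $k_i>0$ such that every initial function admits a reset sequence with $\mathbf x_p(t)=O(e^{\lambda t})$.*

**Proof.** Resetting with a small period $\eta$ gives $|u|\le k_i\eta\sup|y|$. On a bounded interval the motion is then arbitrarily close to the motion with $u=0$; call this *waiting*. We describe the construction with $u=0$ during waiting. The zeros used are simple and the inequalities strict, so each stage can be realized with a small enough $\eta$.

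Choose $\ell$ with $g(h)/\gamma(\ell)<e^{\lambda(h+\ell)}$. Put $J=g(h+\ell)/g(\ell)$ and $k_i=6J/\delta^3$, with $\delta$ small. At a zero $\tau$ with $\dot y(\tau)=V\ne0$, wait until $\tau+h$, integrate without resetting for a time $\delta$, and wait until the next zero.

During the integration, $u(\tau+h+s)=-k_iV\int_0^sg$. As $\delta\to0$ this input tends to an impulse of mass $-JV$, so for $t\ge h$,

$$y(\tau+t)\to V\big(g(t)-Jg(t-h)\big)=V\,\frac{g(h)}{\gamma(\ell)}\,\gamma(h+\ell-t).$$

For small $\delta$, the next zero $\tau'$ is therefore simple and close to $\tau+h+\ell$, and $|\dot y(\tau')|<e^{\lambda(\tau'-\tau)}|V|$. In between, $\|\mathbf x_p\|\le C|V|$ with a fixed $C$. Repeating this cycle gives the estimate.

It remains to produce a first simple zero. Use the resets $t_k=k$ until $\mathbf x_p\ne0$; if this never happens, there is nothing to prove. Then wait until a large time $s_0$. The ratio $y(s_0+s)/y(s_0)$ is $C^1$-close to $e^{bs}$ on $[-h,0]$, where $b$ is $a_1$ or $a_2$. Stop resetting at $s_0$. For small $\delta$, the function $y(s_0+\delta\theta)/y(s_0)$ is $C^1$-close to $1-Je^{-bh}\theta^3$ for bounded $\theta\ge0$, so it has a simple zero. ∎

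Together with Proposition 3(iii), this gives an exact delay limit for the reset integrator alone. Every plant trajectory can be driven to zero, for some gain, if and only if $g(h)<\sup_{\ell>0}\gamma(\ell)$. For $a>0$, the condition is $ah<\omega$ for $1/(s-a)^2$, and $ah<\ln2$ for $1/(s(s-a))$. For the double integrator, the supremum of the attainable decay rates is $\omega/h$.

### 4.2. A partial reset overcoming the bound

Fast resets make the reset integrator act as a nonnegative time-varying gain. We therefore first study

$$Ly(t)=-k_0z(t-h)+v(t),\qquad \dot z=y,\qquad v(t)=-\kappa(t)y(t-h).\tag{16}$$

The state is the history of $z$, in the space $\mathcal X=C^2[-h,0]$. A gain $\kappa$ is *admissible* if it is bounded, measurable and nonnegative.

**Proposition 5.** *For every $h>0$ and all sufficiently large $k_0$, each state of (16) can be steered to zero in finite time by an admissible gain.*

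**Proof.** We repeatedly use the following observation. Suppose $y\ne0$ at times $s_1<\dots<s_q<s_1+h$. Then $v$ may contain a narrow pulse ending at each $s_j+h$, of any size, with sign opposite to $y(s_j)$. Multiply these pulses by $M$, divide the solution by $M$, and let $M\to\infty$. The limit is the response to the pulses *from rest*. Rescaling and changes of sign are harmless, because (16) is linear.

Steps 1 and 2 show that it suffices to make $y$ change sign twice in a very short time. Steps 3 and 4 produce these sign changes. The gain is zero wherever it is not specified.

**1) An open set that can be steered to zero.** Choose a $C^2$ function $z_*$ on $[-h,\infty)$, with bounded third derivative, such that

- $\dot z_*(t)=e^{a_1t}$ on $[-h,0]$;
- $z_*<0<\dot z_*$ on $[-h,1)$;
- $z_*(t)=-(1-t)^3$ just before $t=1$, and $z_*=0$ afterwards.

Let $\mathcal B\subset\mathcal X$ be a small open ball around the restriction of $z_*$ to $[-h,0]$. Extend $\varphi\in\mathcal B$ to a function $z$ as follows: for $t\geq0$, add to $z_*$ the quadratic Taylor polynomial of $\varphi-z_*$ at $0$, multiplied by a fixed cutoff that equals one near $0$ and vanishes for $t\ge1/2$. If $\mathcal B$ is small, then $z<0<\dot z$ on $[-h,1)$. Define

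$$\kappa(t)=\frac{-k_0z(t-h)-L\dot z(t)}{\dot z(t-h)},\qquad0\le t<1+h.$$

On $[0,1]$, the function $-z(t-h)$ has a positive lower bound and $L\dot z$ is bounded, uniformly on $\mathcal B$. Hence $\kappa\ge0$ there for large $k_0$. For $t>1$ we have $L\dot z=0$, so again $\kappa\ge0$, and $\kappa=k_0(1+h-t)/3$ near the end. Thus $\kappa$ is admissible and steers $\varphi$ to zero.

**2) Two close sign changes lead into $\mathcal B$.** Fix $k_0$. Suppose $y$ has signs $+,-,+$ at times $s_1<s_2<s_3$, with $\eta=s_3-s_1$ small. Put $\sigma_j=s_j+h$.

Starting from rest, three impulses at the times $\sigma_j$ let us prescribe $y(\sigma_2)$, $y(\sigma_3)$ and $\dot y(\sigma_3+0)$. Choose these values so that $(z,y,\dot y)$ just after $\sigma_3$ equals $(z_*,\dot z_*,\ddot z_*)(-h)$. As $\eta\to0$, this requires

$$y(\sigma_2)\sim 2z_*(-h)/\eta\to-\infty.$$

The graph of $y$ is then a narrow downward spike. Consequently the impulses have the permitted signs $-,+,-$, and $z$ stays bounded on $[\sigma_1,\sigma_3]$.

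On $[\sigma_3,\sigma_3+h]$, the forcing $k_0z(t-h)$ has $L^1$ norm $O(k_0\eta)$. So the state at time $\sigma_3+h$ lies in $\mathcal B$ when $\eta$ is small. Since $\mathcal B$ is open, the same is true with narrow pulses and a large finite $M$.

**3) Creating a simple zero.** Take a nonzero state and $\kappa=0$. Then $y(s)\ne0$ for some $s>0$, since otherwise (16) would force the initial history to vanish. Say $y(s)<0$, and apply a large positive pulse at $s+h$.

The response to an impulse from rest equals $g>0$ for a time $h$, so it stays positive slightly longer. We thus obtain a time $s'$ with $y(s')>0$ and $y(s'+h)>0$. A strong and sufficiently narrow negative pulse at $s'+h$ leaves $y$ positive with a very negative slope. A simple zero follows.

**4) Creating two close sign changes.** Let $0<\varepsilon<h/3$. By symmetry, assume that $y$ crosses the simple zero upwards. One delay later, we may apply a positive pulse followed arbitrarily closely by a negative one. After rescaling and shifting time, this brings us arbitrarily close to the data

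$$z=0\text{ on }[-\varepsilon-h,-\varepsilon],\qquad y(-\varepsilon)=2/\varepsilon,\qquad\dot y(-\varepsilon)=-2/\varepsilon^2,\tag{17}$$

where $z$ is approximated uniformly. For a prescribed $v$, the later motion depends continuously on these data, so we first compute with (17).

For $\theta\in[-1,2]$ and $j=0,1,2$, set

$$Z_j(\theta)=(-k_0\varepsilon^3)^{-j}z(jh+\varepsilon\theta).$$

Let $\pi_1$ and $\pi_2$ be nonnegative pulses of unit mass, located just to the right of $0$ and of $1/2$ respectively. For a parameter $b>0$, apply

$$v(t)=\tfrac{45}{32}\,k_0\,\pi_1\Big(\frac{t-h}\varepsilon\Big)-b\,k_0^2\varepsilon^3\,\pi_2\Big(\frac{t-2h}\varepsilon\Big).$$

This comes from an admissible gain provided that $Z_0'<0$ on the support of $\pi_1$ and $Z_1'<0$ on that of $\pi_2$. With $L_\varepsilon=(\partial_\theta-\varepsilon a_1)(\partial_\theta-\varepsilon a_2)$, equation (16) becomes

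$$L_\varepsilon Z_0'=0,\qquad L_\varepsilon Z_1'=Z_0-\tfrac{45}{32}\pi_1,\qquad L_\varepsilon Z_2'=Z_1-b\pi_2.\tag{18}$$

At $\theta=-1$ we have $(Z_0,Z_0',Z_0'')=(0,2,-2)$. For fixed $\varepsilon$, the vector $(z,y,\dot y)$ is $O(1)$ at time $h-\varepsilon$ and $O(k_0)$ at time $2h-\varepsilon$. The initial data of $Z_1$ and $Z_2$ are therefore $O(1/k_0)$.

Let $k_0\to\infty$, then $\varepsilon\to0$, and then shrink the pulses to $0$ and $1/2$. The uniform limits are

$$Z_0=1-\theta^2,\qquad Z_1'=\frac{(1+\theta)^3(3-\theta)}{12}-\frac{45}{32}\theta^+,\qquad Z_2'=A(\theta)-b\,(\theta-\tfrac12)^+,$$

$$A(\theta)=\frac{(1+\theta)^6(6-\theta)}{2520}-\frac{15}{256}(\theta^+)^4.$$

These limits have three properties.

- $Z_1'<0$ on $(1/2,2]$. Indeed $Z_1'(1/2)=0$, and $(1+\theta)^3(3-\theta)/\theta$ has derivative $-3(\theta^2-1)^2/\theta^2$.
- $A>0$ on $[3/4,2]$, because $(1+\theta)^6/\theta^4\ge729/16$ and $6-\theta\ge4$ there.
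- The ratio $A(\theta)/(\theta-\frac12)$ is approximately $0.165$, $0.137$ and $0.146$ at $\theta=3/4$, $1$ and $2$ respectively.

Now fix, in this order, a narrow $\pi_2$, a narrow $\pi_1$, a small $\varepsilon$ and a large $k_0$. None of these choices depends on the initial state. Then approximate (17) closely enough.

By the three properties, the pulses are admissible and $Z_1'<0$ on $[3/4,2]$. On this interval $Z_2'=\tilde A-b\tilde B$, where $\tilde A$ and $\tilde B$ are positive and independent of $b$. Moreover $\tilde A/\tilde B$ attains its minimum $b_*>0$ at an interior point $\theta_2$.

For $b=b_*$ we have $Z_2'\ge0$ on $[3/4,2]$ and $Z_2'(\theta_2)=0$. The function $Z_2'$ cannot vanish on a subinterval, since by (18) the strictly decreasing function $Z_1$ would vanish there too. So there are points $\theta_1<\theta_2<\theta_3$, arbitrarily close together, with $Z_2'(\theta_1)>0$ and $Z_2'(\theta_3)>0$. Increasing $b$ slightly gives the signs $+,-,+$ required in Step 2. ∎

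**Proposition 6.** *Let $n=2$. For every $h>0$ and $\alpha>0$ there are $k_p>0$, $k_i>0$, $p_r\in(0,1)$ and a reset sequence with periodically repeating intervals such that (1)–(2) is exponentially stable with decay rate $\alpha$.*

**Proof.** Fix $k_0$ as in Proposition 5.

**1) A periodic gain.** Let $S$ be the solution operator of (16) over a time $h$ with $\kappa=0$. It is compact on $\mathcal X$, because it maps bounded sets to sets with bounded third derivative. By the Riesz decomposition for compact operators, there is a finite-rank projection $\Pi$, commuting with $S$, such that $\|S^j(I-\Pi)\|\le Ce^{-2\alpha jh}$.

Take a basis of the range of $\Pi$. Steer its first vector to zero, then the current image of the second, and so on. The resulting solution operator $U$ has some duration $\Theta_0$ and satisfies $U\Pi=0$. For large $j$ and $\Theta=jh+\Theta_0$,

$$\|US^j\|=\|US^j(I-\Pi)\|<e^{-\alpha\Theta}.\tag{19}$$

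The operator $US^j$ corresponds to an admissible gain on $[0,\Theta]$. By Gronwall's inequality, (19) persists when this gain is replaced by a positive step function $\bar\kappa$ close to it in $L^1$.

**2) Realization by resets.** Fix $0<k_p<\min\bar\kappa$. For large $k_1$, split each step of $\bar\kappa$ into equal reset intervals, whose length $T$ satisfies $k_1T/2\to\bar\kappa-k_p$ as $k_1\to\infty$. Repeat this pattern with period $\Theta$, and set $k_i=k_0+k_1$ and $p_r=k_1/k_i$.

With $z(t)=-x_i(t+h)/k_i$ we have $\dot z=y$. After the first reset, the loop reads

$$Ly(t)=-k_0z(t-h)-k_py(t-h)-k_1\int_{t_k}^ty(s-h)\,ds,\qquad t\in(t_k,t_{k+1}].$$

Since $k_1T$ is bounded, solutions on one period are bounded in $C^2$ by a fixed multiple of the initial norm. The integral term differs from $k_1(t-t_k)y(t-h)$ by at most $k_1T^2\sup|\dot y|$, and $k_1T^2\to0$. The function $k_p+k_1(t-t_k)-\bar\kappa(t)$ is bounded, and its primitive tends to zero uniformly.

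Integrating this function by parts against $y(t-h)$ and applying Gronwall's inequality shows that the period map converges, in operator norm on $\mathcal X$, to that of (16) with gain $\bar\kappa$. For large $k_1$ its norm is therefore below $e^{-\alpha\Theta}$.

After one period, any continuous initial function $\phi$ gives a state in $\mathcal X$ of norm at most $C\max\|\phi\|$. The state at the start of a period bounds $\mathbf x_p$, $x_i$ and $x_{ri}$ throughout that period. This proves exponential stability. ∎

### 4.3. A repeated unstable pole

Let $P(s)=1/(s-a)^n$ with $ah\ge1$. Consider the infimum of the exponents $\lambda$ for which some tuning satisfying (3) has the following property: every initial function admits a reset sequence with $\mathbf x_p(t)=O(e^{\lambda t})$. Propositions 1, 3, 4 and 6 determine this infimum exactly, as shown in Table 1. The upper bound $a$ is obtained with zero gains.

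| | $n=2$ | $n\ge3$ |
|---|---|---|
| Full reset, $p_r=1$ | $a-\omega/h$ | $a$ |
| Free reset ratio | $-\infty$ | $a$ |

*Table 1: Optimal growth exponent over same-sign gains and all resetting laws, for $ah\ge1$.*

## 5. Conclusions

For the plants in Proposition 3(i), no same-sign PI+RI is stable at any delay $h\ge h_0$, so no refinement of the conditions of [1] can reach such a delay. The order assumption is sharp: with two real poles, a partial reset achieves every decay rate at every known positive delay. For second-order plants under a full reset, the exponent (6) is optimal in cases (ii) and (iii).

Several questions remain open. We do not claim that $h_0$ is the smallest threshold in cases (i) and (ii), and shorter delays are not settled there. Plants with zeros or complex poles, and gains of opposite signs, are outside the scope of the lower bound. Finally, Proposition 6 is an existence result that uses large gains and fast resets, and it gives no quantitative robustness margin.

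## References

[1] M. A. Davó, F. Gouaisbaut, A. Baños, S. Tarbouriech, A. Seuret, Exponential stability of a PI plus reset integrator controller by a sampled-data system approach, arXiv:1603.02458 (2016).

[2] J. C. Clegg, A nonlinear integrator for servomechanisms, Trans. AIEE 77 (1958) 41–42.

[3] O. Beker, C. V. Hollot, Y. Chait, Plant with integrator: an example of reset control overcoming limitations of linear feedback, IEEE Trans. Automat. Control 46 (2001) 1797–1799.

[4] A. Baños, A. Barreiro, Reset Control Systems, Springer, 2012.

[5] J. P. J. Krebbekx, R. Tóth, A. Das, Reset controller analysis and design for unstable linear plants using scaled relative graphs, arXiv:2506.13518 (2025).

[6] R. H. Middleton, D. E. Miller, On the achievable delay margin using LTI control for unstable plants, IEEE Trans. Automat. Control 52 (2007) 1194–1207.

[7] J. Chen, D. Ma, Y. Xu, J. Chen, Delay robustness of PID control of second-order systems: pseudoconcavity, exact delay margin, and performance tradeoff, IEEE Trans. Automat. Control, doi:10.1109/TAC.2021.3059155.

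[8] D. E. Miller, D. E. Davison, Stabilization in the presence of an uncertain arbitrarily large delay, IEEE Trans. Automat. Control 50 (2005) 1074–1089.

[9] K.-K. Zhang, E. Fridman, Using artificial delays for prescribed/fixed-time static output feedback control of linear systems, arXiv:2610.33878 (2026).

[10] J. Mallet-Paret, G. R. Sell, Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions, J. Differential Equations 125 (1996) 385–440.

[11] E. Braverman, A. Domoshnitsky, J. I. Stavroulakis, Semicycles and correlated asymptotics of oscillatory solutions to second-order delay differential equations, arXiv:2306.13228 (2023).

[12] T. Insperger, G. Stépán, Brockett problem for systems with feedback delay, IFAC Proceedings Volumes 41 (2) (2008) 11491–11496.

[13] Z. Artstein, G. Weiss, State nullification by memoryless output feedback, Math. Control Signals Systems 17 (2005) 38–56.
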